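\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\boldsymbol{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{An Exchange Proof of Threshold Optimality for\\
Scheduling with I.I.D. Arrivals and Convex Power}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the threshold theorem of Chen, Chen, Lee, and Shroff. A transmitter serves a finite buffer without overflow, the arrivals are i.i.d.\ and never exceed the maximum transmission rate, and power is convex in the rate. The theorem says that, under any feasible average power constraint, the average delay is minimized by some threshold-based policy that randomizes in at most one state, between two consecutive rates. We relax the steady-state balance equations to inequalities and break ties by a second moment. One exchange of probability mass, used twice, shows that the relaxation is tight and that its solution is monotone. The proof needs no value function, Lagrange multiplier, unichain assumption, or strict convexity. We also recover the shape of the delay-power tradeoff curve. The original proof uses the claim that adjacent vertices of this curve come from policies differing in one state. We give a counterexample to that claim and prove a corrected version.
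\end{abstract}

\section{Introduction}
In this paper, we revisit the problem of choosing a transmission rate from the length of a queue. When power is convex in the rate, spreading a burst of packets over several timeslots saves energy but makes the packets wait. It is natural to expect that a good scheduler raises its rate as the backlog passes a sequence of thresholds. Our aim is an elementary proof of this fact.

The tradeoff between delay and power was studied through Dynamic Programming in \cite{collins,berry}. Monotone optimal policies were obtained for several related models in \cite{goyal,agarwal,djonin}. The usual method moves the power constraint into the objective, proves convexity or a similar property of a value function by induction, and passes to the average cost criterion. To return to the constrained problem, one then selects a Lagrange multiplier and mixes policies, as in \cite{beutler}.

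Chen, Chen, Lee, and Shroff gave the precise form of an optimal policy for the constrained problem, in \cite{chen16} for Bernoulli arrivals and in \cite[Theorem 3]{chen17} for bounded i.i.d.\ arrivals. The latter result is our subject. Its proof combines a reduction to unichains, a perturbation formula for steady-state distributions, a study of polygons in the delay-power plane, and a nested induction on the bias function. The extension to Markovian arrivals in \cite{zhao} also goes through the Lagrangian problem and adjacent vertices. The geometric part can now be handled through the polytope of state-action frequencies \cite{zhao,luo}, but that polytope by itself says nothing about monotonicity. Thresholds have been derived from a Linear Program (LP) in other models, including fixed modulation \cite{liu} and multiple access \cite{yang}.

We prove the theorem directly on the LP. The difficulty with an exchange argument is that changing one action changes the entire steady-state distribution. We avoid it by asking only that the queue length at the start of a timeslot be \emph{at least as spread out} as the queue length at its end. Local exchanges are feasible under this weaker condition, and they force both equality and monotonicity. A count of equations then leaves at most one randomized state. Thus the induction, the limit of value functions, the multiplier, and the mixing of policies all disappear, and the geometry of the tradeoff curve is not used.

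The tools are classical. The LP goes back to Manne \cite{manne}, and the count of randomized states is that of Ross \cite{ross}. Our comparison of distributions is the convex order, and our exchange is the Pigou--Dalton transfer, or mean-preserving contraction \cite{rothschild,marshall}. Stochastic dominance has been added to such LPs as a risk constraint in \cite{haskell}. The fact that the optimal rate can be taken to grow in unit steps is already in \cite{chen16,chen17}. To our knowledge, the new step is to replace the balance equations themselves by the convex order and to prove that this relaxation is tight.

The rest of the paper proceeds as follows. Section II describes the model. Section III proves the threshold theorem, with two short verifications in Appendices A and B. Section IV treats the tradeoff curve and the Lagrangian problem. Section V gives examples showing how the statements of \cite{chen17} have to be read or corrected, and Section VI concludes.

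\section{System Model}
We use the model of \cite{chen17}. At the start of timeslot $n$ the buffer holds $q[n]\in\{0,\dots,Q\}$ packets. The scheduler sends $s[n]\in\{0,\dots,S\}$ of them and retains $r[n]=q[n]-s[n]$. Then $a[n]$ packets arrive, so that
\begin{align}
q[n+1]=r[n]+a[n].
\end{align}
The arrivals are i.i.d.\ on $\{0,\dots,A\}$, with probabilities $\alpha_a\ge0$ and mean $E_a>0$, where $A\le S$ and $A\le Q$. Underflow and overflow are excluded by requiring $0\le r[n]\le Q-A$. Hence the pair $(r[n],s[n])$ lies in
\begin{align}
\K=\{(r,s)\in\mathbb{Z}^2:\ &0\le r\le Q-A,\nonumber\\
&0\le s\le S,\ r+s\le Q\}.
\end{align}
Sending $s$ packets costs power $P_s$. We assume only that $P_s$ is convex in $s$.

The average power and delay are the upper limits of the time averages of $\E P_{s[n]}$ and $\E q[n]/E_a$. We wish to minimize the average delay while keeping the average power at most $P_{\text{th}}$. The constraint is \emph{feasible} if some policy meets it.

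A stationary policy $\F$ sends $s$ packets in state $q$ with probability $f_{q,s}$. We call it \emph{threshold-based} if there are integers
\begin{align*}
-1=q_{\F}(-1)<q_{\F}(0)\le\dots\le q_{\F}(S)=Q
\end{align*}
and a rate $0\le s^*<S$ with $q_{\F}(s^*-1)<q_{\F}(s^*)=:q^*$, such that
\begin{align}
\begin{cases}
f_{q,s}=1\quad\text{if } q_{\F}(s-1)<q\le q_{\F}(s),\ q\ne q^*,\\
f_{q^*,s^*}+f_{q^*,s^*+1}=1.
\end{cases}
\label{eq_threshold}
\end{align}
This is the form in \cite[Theorem 3]{chen17}. A deterministic policy whose rate is nondecreasing in $q$ has this form with $s^*=0$.

Given a probability distribution $x$ on $\K$, let $(r,s)$ have distribution $x$, put $q=r+s$, and let $a$ be an independent arrival. Define the linear functions
\begin{align}
P(x)=\E P_s,\qquad D(x)=\E q/E_a.
\end{align}
We call $x$ \emph{balanced} if
\begin{align}
\Pr\{q=k\}=\Pr\{r+a=k\}\quad\text{for all }k.
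\label{eq_balance}
\end{align}
The balanced distributions form a polytope $\X$. They are exactly the \emph{steady states} of stationary policies, that is, the distributions $x_{r,s}=\pi(r+s)f_{r+s,s}$ with $\pi$ invariant under $\F$. The associated LP is
\begin{align}
\min_{x\in\X}\ D(x)\quad\text{s.t.}\quad P(x)\le P_{\text{th}}.
\label{eq_lp}
\end{align}

No policy does better than \eqref{eq_lp}, even if it uses the whole past. Indeed, from any initial state, the average of the distributions of $(r[n],s[n])$ over $N$ timeslots satisfies \eqref{eq_balance} up to $1/N$, so all its limit points lie in $\X$. Conversely, suppose that $\F$ is \emph{unichain}, meaning that its Markov chain has only one closed communicating class. Then $\F$ has a unique steady state $x$, and its average power and delay are $P(x)$ and $D(x)$ from every initial state. It is therefore enough to find a unichain threshold-based policy whose steady state solves \eqref{eq_lp}.

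\section{Optimal Threshold-Based Policy by an Exchange Argument}
We first describe the steady states that come from threshold-based policies. We then show that a relaxation of \eqref{eq_lp} produces such a steady state.

\subsection{Steady State Analysis}
For $x\in\X$, let $V(x)=\{k:\Pr\{q=k\}>0\}$ be the set of visited states, and put
\begin{align}
e(x)=|\supp x|-|V(x)|.
\end{align}
Thus $e(x)=0$ when each visited state uses one rate, and $e(x)=1$ when one visited state uses two rates and the others use one. Each extra rate gives a direction in which $x$ can move.

\begin{lemma}
\label{lem_count}
For every $x\in\X$, there is a linear space of dimension at least $e(x)$, each vector $y$ of which satisfies $x\pm\epsilon y\in\X$ for all small $\epsilon>0$.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app_count}.
\end{IEEEproof}

Two points $(r,s)$ and $(r',s')$ \emph{cross} if $r<r'$ and $s>s'$. We call $x$ \emph{ordered} if every crossing pair in its support has $r'=r+1$ and $s=s'+1$. In other words, the only crossing allowed is a choice between consecutive rates in the same state.

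\begin{lemma}
\label{lem_policy}
Suppose that the arrivals are not constant. If $x\in\X$ is ordered and $e(x)\le1$, then $x$ is the steady state of a unichain threshold-based policy. If $e(x)=0$, this policy can be chosen deterministic.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app_policy}.
\end{IEEEproof}

\subsection{Relaxation of the Balance Equations}
For a distribution $x$ on $\K$ and an integer $k$, define
\begin{align}
g_x(k)=\E|q-k|-\E|r+a-k|.
\end{align}
The second difference of $|t-k|$ in $k$ is $2$ at $k=t$ and $0$ elsewhere. Hence
\begin{align}
&g_x(k-1)-2g_x(k)+g_x(k+1)\nonumber\\
&\qquad=2\Pr\{q=k\}-2\Pr\{r+a=k\},
\label{eq_second}
\end{align}
and $x$ is balanced if and only if $g_x\equiv0$. Let $\Y\supseteq\X$ be the polytope of distributions on $\K$ with
\begin{align}
g_x(k)\ge0,\qquad k=0,\dots,Q.
\label{eq_relax}
\end{align}
Both $q$ and $r+a$ lie in $[0,Q]$. So $g_x(k)$ equals $\E s-E_a$ for $k\le0$, and equals $E_a-\E s$ for $k\ge Q$. For $x\in\Y$ both numbers are nonnegative, and therefore
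\begin{align}
g_x(k)=0\quad\text{for }k\le0\text{ and for }k\ge Q.
\label{eq_ends}
\end{align}
We break ties with the linear function
\begin{align}
\Phi(x)=\E[r^2+s^2+q^2].
\end{align}

\begin{theorem}
\label{thm_exchange}
Let $x\in\Y$. Suppose that no $x'\in\Y$ has $D(x')=D(x)$, $P(x')\le P(x)$, and $\Phi(x')<\Phi(x)$. Then $x$ is balanced and ordered.
\end{theorem}
\begin{IEEEproof}
To \emph{contract} two integers $u<v$ is to replace them by $u+1$ and $v-1$. This operation
\begin{itemize}
\item does not increase $\phi(u)+\phi(v)$ when $\phi$ is convex;
\item lowers $u^2+v^2$ by $2(v-u-1)$;
\item lowers $|u-k|+|v-k|$ by $2$ when $u<k<v$, and preserves it for all other integers $k$.
\end{itemize}

An \emph{exchange} takes two points of $\supp x$ and moves a small mass $\epsilon>0$ from each to a new point, so that in each of the coordinates $r,s,q$ the two values are either kept or contracted. The new points lie in $\K$, since each coordinate stays between its two old values. An exchange preserves $D$. By convexity it increases neither $P$ nor any $\E|r+a-k|$. It strictly lowers $\Phi$ if it contracts two values that differ by at least $2$. By hypothesis, such an exchange cannot stay in $\Y$.

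\textbf{Part I. $x$ is balanced.}
Suppose not. By \eqref{eq_relax} and \eqref{eq_ends}, there are integers $i$ and $j\ge i+2$ with $g_x(i)=g_x(j)=0$ and $g_x(k)>0$ for $i<k<j$. The left side of \eqref{eq_second} is positive at $k=i$ and at $k=j$. So $\supp x$ contains points $(r,s)$ and $(r',s')$ with $r+s=i$ and $r'+s'=j$. Either $r<r'$ or $s<s'$. Contract one coordinate for which this holds, and keep the other. This contracts the $q$-values $i$ and $j$, which differ by at least $2$. It lowers $g_x(k)$ by at most $2\epsilon$ for $i<k<j$, and does not lower it elsewhere. For small $\epsilon$ the result stays in $\Y$, a contradiction.

\textbf{Part II. $x$ is ordered.}
Let $(r,s),(r',s')\in\supp x$ with $r<r'$ and $s>s'$. Move the mass to $(r+1,s-1)$ and $(r'-1,s'+1)$. This contracts the $r$-values and the $s$-values, and keeps the $q$-values. No $g_x(k)$ is lowered, so the result stays in $\Y$. Hence $r'-r=s-s'=1$.
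\end{IEEEproof}

\subsection{Optimal Policy for the Constrained Problem}
We can now prove \cite[Theorem 3]{chen17}.

\begin{theorem}
\label{thm_main}
In the model of Section II, let the constraint $P_{\text{th}}$ be feasible. Then some policy of the form \eqref{eq_threshold} meets the constraint and minimizes the average delay, among all policies that meet it, from every initial state. If the arrivals are not constant, this policy can be chosen unichain.
\end{theorem}
\begin{IEEEproof}
Suppose first that the arrivals are not constant. On the nonempty polytope $\Y'=\{x\in\Y:P(x)\le P_{\text{th}}\}$, minimize $D$, and among the minimizers minimize $\Phi$. Both functions are linear, so we may take the solution $x$ to be a vertex of $\Y'$. By Theorem \ref{thm_exchange}, $x$ is balanced and ordered. Since $\X\subseteq\Y$, it solves \eqref{eq_lp}.

If $e(x)\ge2$, the space in Lemma \ref{lem_count} contains some $y\ne0$ with $P(y)=0$. Then $x\pm\epsilon y\in\Y'$, which is impossible at a vertex. So $e(x)\le1$, and Lemma \ref{lem_policy} gives the policy.

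If instead $a[n]=b$ for all $n$, send $\min\{q,S\}$ packets in state $q$. This threshold-based policy minimizes $q[n]$ for every $n$. It eventually sends $b$ packets in every timeslot, so its average power is $P_b$. This is the least possible by Jensen's inequality, since $\E s=b$ on $\X$.
\end{IEEEproof}

\section{The Optimal Tradeoff Curve}
The same tools give the other structural results of \cite{chen17}, which we did not need above. As in \cite{zhao}, let
\begin{align}
\mathcal{R}=\{(P(x),D(x)):x\in\X\}.
\end{align}
A policy \emph{attains} a point of $\mathcal{R}$ if one of its steady states does. The tradeoff curve $\mathcal{L}$ consists of the points of $\mathcal{R}$ that no other point of $\mathcal{R}$ strictly improves in both coordinates.

\begin{theorem}
\label{thm_curve}
In the model of Section II, the following hold.
\begin{enumerate}
\item $\mathcal{R}$ is a convex polygon, possibly degenerate, and $\mathcal{L}$ is a nonincreasing convex polygonal curve.
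\item Every vertex of $\mathcal{R}$ or $\mathcal{L}$ is attained by a deterministic policy.
\item Every edge of $\mathcal{R}$ or $\mathcal{L}$ can be cut into finitely many segments, such that the two ends of each segment are attained by deterministic policies differing in at most one state.
\item For every $\mu\ge0$, a deterministic threshold-based policy minimizes $D+\mu P$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app_curve}.
\end{IEEEproof}

Parts 1) and 2) are the first three assertions of \cite[Theorem 1]{chen17}, and part 4) is \cite[Theorem 2]{chen17}. The fourth assertion of \cite[Theorem 1]{chen17} is part 3) without the cuts. It follows from part 3) whenever no deterministic policy attains an interior point of the edge, but the next section shows that it can fail otherwise. This agrees with \cite{li}, where the analogous assertion for discounted problems is obtained for almost all data.

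\section{Numerical Examples}
Let $A=S=3$ and $Q=5$. Let the arrivals be uniform on $\{0,1,2,3\}$, and take the strictly convex powers $(P_0,\dots,P_3)=(0,1,8,17)$. Put
\begin{align*}
(h(0),\dots,h(5))&=(0,2,10,18,28,38),\\
c(r,s)&=q+P_s+\tfrac14\textstyle\sum_{a=0}^3h(r+a)-h(q)-\tfrac{15}{2},
\end{align*}
where $q=r+s$. With rows $r=0,1,2$ and columns $s=0,\dots,3$,
\begin{align}
c=\begin{bmatrix}0&0&0&2\\6&0&0&0\\8&2&0&0\end{bmatrix}.
\end{align}
On $\X$ the terms in $h$ cancel in expectation, so
\begin{align}
\tfrac32D(x)+P(x)=\tfrac{15}{2}+\E c(r,s)\ge\tfrac{15}{2}.
\label{eq_example}
\end{align}
Equality holds exactly when $x$ is supported on the zeros of $c$. This fixes the rates $0,1,2,3$ in states $0,1,3,5$, and leaves two choices in each of states $2$ and $4$. The four resulting deterministic policies are unichain and are listed in Table \ref{tab_example}.

\begin{table}[t]
\centering
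\caption{Four Deterministic Policies on One Edge of $\mathcal{L}$}
\label{tab_example}
\begin{tabular}{ccccc}
\toprule
Rate at $2$ & Rate at $4$ & Distribution of $r$ & $P$ & $D$\\
\midrule
2 & 3 & $(2/3,\,1/3,\,0)$ & $17/3$ & $11/9$\\
2 & 2 & $(5/8,\,1/4,\,1/8)$ & $11/2$ & $4/3$\\
1 & 3 & $(1/3,\,2/3,\,0)$ & $16/3$ & $13/9$\\
1 & 2 & $(1/4,\,1/2,\,1/4)$ & $5$ & $5/3$\\
\bottomrule
\end{tabular}
\end{table}

By Lemma \ref{lem_count}, the face of $\X$ on which \eqref{eq_example} is an equality is the convex hull of these four steady states. So $(17/3,11/9)$ and $(5,5/3)$ are adjacent vertices of $\mathcal{L}$, and each comes from only one steady state. Both steady states visit states $2$ and $4$, and they use different rates in both. Thus any two policies attaining these vertices differ in at least two states.

The midpoint of these two steady states is optimal for $P_{\text{th}}=16/3$, and it randomizes in two states. So the threshold theorem must be read as an existence statement, as in Theorem \ref{thm_main}. It does not describe every optimal policy.

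Finally, convexity of $\mathcal{R}$ requires that all steady states be admitted, not only those of unichain policies. Take $A=S=2$, $Q=3$, $\alpha_0=\alpha_2=1/2$, and $P_s=s^2$. The largest average power, $2$, occurs exactly when rate $1$ is never used. In that case $r[n]\in\{0,1\}$ is constant by parity. Hence unichain policies attain $(2,1)$ and $(2,2)$, but no point between them.

\section{Conclusion}
In this paper, we gave an elementary proof that, for bounded i.i.d.\ arrivals and convex power, a threshold-based policy with at most one randomized state minimizes delay under a feasible power constraint. Once the balance equations are relaxed to the convex order, a single kind of exchange restores them and orders the solution. The same tools give the shape of the tradeoff curve and a corrected description of its edges.

\appendices

\section{Proof of Lemma \ref{lem_count}}
\label{app_count}
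Set $\alpha_j=0$ for $j\notin\{0,\dots,A\}$. Consider the real vectors $y$ that are supported on $\supp x$, have total mass $0$, and satisfy
\begin{align}
\sum_{(r,s)\in\supp x}y_{r,s}\left(\mathbf{1}\{r+s=k\}-\alpha_{k-r}\right)=0
\label{eq_homogeneous}
\end{align}
for all $k$. Each such $y$ has $x\pm\epsilon y\in\X$ for small $\epsilon$. If $k\notin V(x)$, both sides of \eqref{eq_balance} vanish, and so does every coefficient in \eqref{eq_homogeneous}. The remaining $|V(x)|$ equations sum to $0=0$. Together with the condition on total mass, there are thus at most $|V(x)|$ independent equations in $|\supp x|$ unknowns. \hfill\IEEEQED

\section{Proof of Lemma \ref{lem_policy}}
\label{app_policy}
We draw a lattice path through the support of $x$, and then find a state that can be reached from all others.

\textbf{Part I. The thresholds.}
Since $x$ is ordered, support points with different values of $q$ are comparable coordinatewise. If $e(x)=0$, the support is therefore a chain.

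If $e(x)=1$, one state $q^*$ carries two support points. They cross, so they have the form $(r^*+1,s^*)$ and $(r^*,s^*+1)$. Every other support point lies below both or above both. Replacing $(r^*,s^*+1)$ by $(r^*+1,s^*+1)$ again gives a chain.

In either case the chain lies in the rectangle $[0,Q-A]\times[0,S]$. Extend it to a path from $(0,0)$ to $(Q-A,S)$ with steps $(1,0)$ and $(0,1)$. Since $S\ge A$, for each $q=0,\dots,Q$ the path has exactly one point $(\rho(q),\sigma(q))$ with sum $q$, and this point is in $\K$. The functions $\rho$ and $\sigma$ are nondecreasing, with increments $0$ or $1$.

Let $\F$ send $\sigma(q)$ packets in state $q$, except that, when $e(x)=1$, it chooses between $s^*$ and $s^*+1$ in state $q^*$ with the conditional probabilities given by $x$. Then $x$ is a steady state of $\F$. Put
\begin{align}
q_{\F}(s)=\max\{q\le Q:\sigma(q)\le s\},\quad s=0,\dots,S.
\end{align}
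When $e(x)=1$, the path steps from $(r^*+1,s^*)$ to $(r^*+1,s^*+1)$, so $q_{\F}(s^*-1)<q^*=q_{\F}(s^*)$. In both cases $\F$ has the form \eqref{eq_threshold}.

\textbf{Part II. The unichain property.}
Let $b<b'$ be two arrival sizes with positive probability. Since $\sigma(0)=0$ and $\sigma(Q)=Q-\rho(Q)\ge A$, there is a smallest state $m$ with $\sigma(m)=b'$. In every state $q$, the policy sends $\sigma(q)$ packets with positive probability. If $q>m$, then $\sigma(q)>b$, so an arrival of size $b$ strictly shortens the queue. If $q<m$, then $\sigma(q)<b'$, so an arrival of size $b'$ strictly lengthens it, to
\begin{align}
\rho(q)+b'\le\rho(m)+b'=m.
\end{align}
Hence $m$ can be reached from every state, and $\F$ is unichain. \hfill\IEEEQED

\section{Proof of Theorem \ref{thm_curve}}
\label{app_curve}
1) The set $\mathcal{R}$ is a linear image of a polytope, hence a convex polygon. A point of $\mathcal{R}$ belongs to $\mathcal{L}$ exactly when the open quadrant to its lower left misses $\mathcal{R}$. By separation, this means that it minimizes $\lambda D+\mu P$ for some $\lambda,\mu\ge0$, not both zero. So $\mathcal{L}$ is the chain of vertices and edges forming the lower left boundary of $\mathcal{R}$, which is nonincreasing and convex.

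2) Every vertex of $\mathcal{R}$ is the image of a vertex $x$ of $\X$. Lemma \ref{lem_count} gives $e(x)=0$, so $x$ is a steady state of a deterministic policy.

3) We follow edges of $\X$; compare \cite{luo}. The preimage of an edge of $\mathcal{R}$ is a face of $\X$, and position along the edge is a linear function on that face. We use the fact behind the simplex method: a vertex of a polytope that does not maximize a linear function has a neighbor with a strictly larger value \cite[Ch.~3]{ziegler}. It yields a path of edges of $\X$ whose images cut the given edge into segments.

Let $[x,x']$ be an edge on this path, with midpoint $z$. Lemma \ref{lem_count} gives $e(x)=e(x')=0$ and $e(z)\le1$. Since $\supp z=\supp x\cup\supp x'$, there is at most one state that $x$ and $x'$ both visit and in which they use different rates. In every other state, give the two policies a common rate, namely the one used by $z$ if $z$ visits that state.

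4) For constant arrivals, use the policy in the last paragraph of the proof of Theorem \ref{thm_main}. Otherwise choose a vertex $x$ of $\Y$ that minimizes $D+\mu P$ and, subject to this, minimizes $\Phi$. Since $\mu\ge0$, Theorem \ref{thm_exchange} shows that $x$ is balanced and ordered. Lemma \ref{lem_count} gives $e(x)=0$, and Lemma \ref{lem_policy} gives the policy. \hfill\IEEEQED

\end{document}
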